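# Sharp Stability of Adversarially Computed Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leygonie et al. proved that the generator of W2GAN converges to the Monge map when every discriminator is perfect and every update is ideal. They asked how far it ends from that map otherwise. We answer this for all measures with finite second moments and an absolutely continuous source. The distance is at most an explicit weighted sum of the training errors, with optimal weights, no dependence on the dimension and no regularity assumption on the map. For learning rate $\alpha$, errors of size $\epsilon$ and measures of unit scale, the worst-case error at the best stopping time is asymptotic to $\epsilon\log\frac1{\alpha\epsilon}$. We also obtain guarantees for linear generators of finite capacity and for penalized discriminators. Finally, unbiased errors cancel: discriminators that never become accurate produce an exact transport map of nearly optimal cost.

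## 1 Introduction

Let $\mu_0$ and $P_x$ be probability measures on $\mathbb R^m$. The quadratic Monge problem is

$$\inf_{T\#\mu_0=P_x}\int|x-T(x)|^2\,d\mu_0(x).\tag{1}$$

The W2GAN model of Leygonie, She, Almahairi, Rajeswar and Courville [10] approaches it by training a generator against a discriminator that estimates the 2-Wasserstein distance to $P_x$. Their main result [10, Proposition 4] says that a generator $G_0$ with law $\mu_0$ converges to $T\circ G_0$, where $T$ solves (1). It assumes that all the distributions are absolutely continuous, that each discriminator is an exact Kantorovich potential, and that the parametrization does not constrain the updates.

For inexact training, [10, Corollary 1] bounds the change that one inexact step causes in the generated distribution. This does not control the learned map, because many maps generate the same distribution. Moreover, each error changes the transport problem solved at the next step, and optimal maps can be very unstable under such changes. The distance from the final generator to the Monge map is left open in [10, Appendix A.1].

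Our contributions are as follows.

- We bound the distance from any training sequence to the ideal one, linearly in the errors and at all times (Theorem 1). The main result of [10] is the case of zero errors.
- For linear generators of finite capacity, we bound the final error in terms of the best approximation of $T\circ G_0$ by the model (Theorem 2). We also prove recovery with the penalized discriminator that W2GAN uses (Proposition 1).
- We prove that unbiased errors cancel (Theorem 3). Such a cancellation was suggested in [10, Remark 1].
- We give matching lower bounds for Theorems 1 and 3 (Proposition 2).

## 2 Related Work

Huang and Malik [6] develop the ideal dynamics of [10] as a distribution-dependent ODE. They prove convergence of its Euler scheme with exact potentials. Kassraie et al. [7] study the same recursion with empirical entropic maps, and theirs is the closest multi-step error analysis we know. It assumes compact supports and a smooth bi-Lipschitz Monge map, its steps shrink with the sample size, and its constant depends on the number of steps. Dumont et al. [4] recover the Monge map to a strongly log-concave target by a different flow, constrained to gradients of convex functions.

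Static stability theory does not yield linear bounds in general. The Monge map is $1/3$-Hölder in the target for uniform sources on convex bodies [13] and for log-concave sources [15], with bounded targets, and this exponent is sharp. Letrouit [9] gives a source for which every Hölder bound fails.

One can also argue through the cost. If the steps are displaced by a small total amount $\eta$, the triangle inequality shows that the limit has excess cost $O(\eta)$. This gives a map error $O(\eta^{1/2})$ when $T$ is Lipschitz [5, 11]. For bounded densities and compact supports it gives $O(\eta^{1/4})$, by an estimate of Mérigot that Ruan [16] restates and extends. Theorem 1 is linear in the errors and needs none of these hypotheses.

We borrow three ideas. Viewing optimal transport as a projection in $L^2$ goes back to Brenier [3]. The link between extending a geodesic and quadratic growth appears in Ahidar-Coutrix et al. [1]. Thickened symmetric point configurations serve as unstable examples in [9]. Resilience to summable errors is classical for nonexpansive iterations [2], but our projection is onto a nonconvex set and need not be continuous. The new ingredient is the energy in Lemma 2.

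## 3 Background

**Optimal transport as a projection.** Let $P_z$ be the input distribution and let $P_x$ have a finite second moment. Put $H=L^2(P_z\otimes\mathrm{Unif}[0,1];\mathbb R^m)$, with norm $\|\cdot\|$. A *generator* is an element of $H$ that depends only on $z$. Let

$$S=\{Y\in H:\ Y\text{ has law }P_x\}.$$

This set is closed, and all its elements have the same norm. Because of the uniform variable, every coupling of $G\#P_z$ and $P_x$ is the law of $(G,Y)$ for some $Y\in S$. Hence

$$W_2(G\#P_z,P_x)=\min_{Y\in S}\|G-Y\|.$$

Our $W_2$ is $\sqrt2$ times that of [10]. If $G\#P_z$ is absolutely continuous, Brenier's theorem [3] says that the minimizer is unique. It equals $G-\nabla\tilde\phi\circ G$, where $\tilde\phi$ is a Kantorovich potential for the cost $|x-y|^2/2$.

**Excess cost.** Throughout, $\mu_0=G_0\#P_z$ is absolutely continuous and $T$ is its Monge map to $P_x$. Write $Y_0=T\circ G_0$ and $d_0=W_2(\mu_0,P_x)$. The excess cost of $Y\in S$ is

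$$\mathcal E(Y)=\|Y-G_0\|^2-d_0^2=2\langle G_0,Y_0-Y\rangle .$$

We fix a number $\kappa\ge0$ such that

$$\mathcal E(Y)\ge\kappa\|Y-Y_0\|^2\qquad\text{for all }Y\in S.\tag{2}$$

The value $\kappa=0$ is always allowed. We call $T$ *$L$-Lipschitz* if it is the $L$-Lipschitz gradient of a convex function on $\mathbb R^m$. In that case $\kappa=1/L$ is allowed (Lemma 1). The value $L=\infty$ means that nothing is assumed.

## 4 Inexact W2GAN: Model Description

At time $t$ the generator $G_t$ has law $\mu_t$. The W2GAN discriminator $(\phi_t,\psi_t)$ is trained to maximize

$$\int\phi\,d\mu_t+\int\psi\,dP_x-\lambda_t\iint\Big(\phi(x)+\psi(y)-\tfrac12|x-y|^2\Big)_+^2\,d\mu_t(x)\,dP_x(y).\tag{3}$$

The generator then takes a step with learning rate $\alpha_t\in(0,1)$. The *parametric update* is a gradient step in $\theta$ on $\int\phi_t(G_\theta(z))\,dP_z$. The *functional update* is $G_{t+1}=G_t-\alpha_t\nabla\phi_t\circ G_t$.

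**Definition 1.** Given any sequence of generators, let $Y_t$ be a point of $S$ nearest to $G_t$. The *training error* $e_t\in H$ is defined by

$$G_{t+1}=(1-\alpha_t)G_t+\alpha_t(Y_t+e_t).\tag{4}$$

This places no restriction on the sequence, and $\mu_t$ may be singular for $t\ge1$. In the setting of [10, Corollary 1], the discriminator's gradient is off by $\epsilon$ and the parametric update is off by $\epsilon'$. Then $\|e_t\|\le\epsilon+\epsilon'/\alpha_t$.

We use the notation

$$\rho_t=\prod_{s<t}(1-\alpha_s),\qquad c_t=1-(1-\kappa)\rho_t,\qquad\beta_t=\frac{\alpha_t}{c_{t+1}}.$$

Since $c_{t+1}=(1-\alpha_t)c_t+\alpha_t$ and $c_0=\kappa$, we have $0<\beta_t\le1$. The *ideal sequence* is $G_t^*=\rho_tG_0+(1-\rho_t)Y_0$. Its laws lie on the $W_2$-geodesic from $\mu_0$ to $P_x$.

## 5 Recovering a Monge Map from Inexact Training

The analysis has three parts:

1. a global bound for arbitrary errors;
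2. bounds for errors caused by the parametrization and the penalty;
3. a stronger bound for unbiased errors.

The proofs are in Appendix A.2.

### 5.1 Arbitrary errors

**Theorem 1.** *Let $B_n=\sum_{t<n}\beta_t\|e_t\|$.*

*(a) For every $n$,*
$$\|G_n-G_n^*\|\le2c_nB_n\qquad\text{and}\qquad\|Y_n-T\circ G_0\|\le2B_n.$$

*(b) If $\sum\alpha_t=\infty$ and $\sum\alpha_t\|e_t\|<\infty$, then $G_n$ converges in $H$ to a generator $G_\infty$ with $G_\infty\#P_z=P_x$, and*
$$\|G_\infty-T\circ G_0\|\le2\sum_{t\ge0}\frac{\alpha_t\|e_t\|}{1-(1-\kappa)\rho_{t+1}}.$$

*(c) If $\|e_t\|\le\epsilon$ for all $t<n$, then*
$$\|G_n-G_n^*\|\le c_n\,\epsilon\sum_{t<n}\frac{2\beta_t}{2-\beta_t}.$$

Part (a) also bounds the $W_2$ distance from $\mu_n$ to the original geodesic. For a constant learning rate and $\kappa=0$, the inequality $(1-\alpha)^{-(t+1)}\ge1+(t+1)\alpha$ gives

$$\beta_t\le\alpha+\frac1{t+1}.\tag{5}$$

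So the weight of an error stays bounded however long training continues, and the earliest errors weigh most.

When the errors do not decay, training should be stopped.

**Corollary 1.** *Let $\alpha_t=\alpha\le1/2$ and $\|e_t\|\le\epsilon$, where $0<\epsilon<d_0$. Let $T$ be $L$-Lipschitz with $L\in[1,\infty]$. At the first $n$ with $(1-\alpha)^nd_0\le\epsilon$,*

$$\|G_n-T\circ G_0\|\le\epsilon\left(3+\log\frac{d_0\min(L,1/\alpha)}{\epsilon}\right).$$

### 5.2 Finite capacity and penalized discriminators

Let $G_\theta=\sum_j\theta_jf_j$, where the features $f_j$ are orthonormal in $L^2(P_z;\mathbb R^m)$. Let $\mathcal G$ be their closed span and $\Pi$ the orthogonal projection onto it. The parametric update is then exactly

$$G_{t+1}=G_t-\alpha_t\Pi(\nabla\phi_t\circ G_t).$$

For features that are not orthonormal, this is the natural gradient update.

A direct use of Theorem 1 would require $\mathcal G$ to approximate every $Y_t$ met during training. The next result requires this only of $Y_0$. It also allows a penalty $\mathcal P$ in the transport problem.

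**Theorem 2.** *Let $G_0\in\mathcal G$ and $\mathcal P:S\to[0,\infty]$. Suppose that $\tilde Y_t$ minimizes $\|G_t-Y\|^2+\mathcal P(Y)$ over $S$, with finite value, and that*

$$G_{t+1}=G_t-\alpha_t\Pi(G_t-\tilde Y_t-b_t),\qquad\|b_t\|\le\epsilon .$$

*Put $a=\operatorname{dist}(T\circ G_0,\mathcal G)$, $\delta^2=\|\tilde Y_0-Y_0\|^2+\mathcal P(\tilde Y_0)$ and $\ell_n=\log\frac1{\alpha_0\rho_n}$. Then for $n\ge1$,*

$$\|G_n-T\circ G_0\|\le\rho_nd_0+(a+\delta+\epsilon)\big(1+\sqrt{\ell_n/2}\big)+\epsilon\,\ell_n.$$

When $\mathcal P=0$, we have $\delta=0$ and $b_t$ is the discriminator's gradient error. If also $\epsilon=0$, stopping when $\rho_nd_0\approx a$ gives the best error available in the model, up to the square root of a logarithm.

Entropic discriminators correspond to $\mathcal P(Y)=\gamma I(z;Y)$, where $I$ is mutual information. Indeed $I(z;Y)\ge I(G_t;Y)$, with equality when $Y$ is drawn conditionally on $G_t(z)$. Hence $(G_t,\tilde Y_t)$ is the entropic plan. The conditional mean of $G_t-\tilde Y_t$ given $z$ is $\nabla\phi_t\circ G_t$, where $\phi_t$ is the entropic potential [14, Proposition 2]. In this case $\delta\to0$ as $\gamma\to0$ (Lemma 1).

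For the quadratic penalty (3), $\nabla\phi_t$ is not such a conditional mean, so we treat it separately. For compactly supported marginals, maximizers of (3) exist and have continuous versions satisfying the first-order conditions [12]:

$$\int\xi(x,y)_+\,dP_x(y)=\int\xi(x,y)_+\,d\mu_t(x)=\frac1{2\lambda_t},\qquad\xi(x,y)=\phi_t(x)+\psi_t(y)-\tfrac12|x-y|^2.\tag{6}$$

We extend $\phi_t$ and $\psi_t$ to $\mathbb R^m$ by requiring (6) at every point.

**Proposition 1.** *Let $\mu_0$ and $P_x$ be supported in $\{|x|\le R\}$, and let $\mu_0$ have density at most $\Lambda$. Use functional updates with constant learning rate $\alpha$. Let each discriminator maximize (3) with $\lambda_t=\lambda\rho_t^{-(m+1)^2}$, where $\lambda\ge1$. Then $G_t$ converges, $G_\infty\#P_z=P_x$, and*

$$\|G_\infty-T\circ G_0\|\le C(m,R,\Lambda)\,\lambda^{-1/(4m+4)}\log(e/\alpha).$$

### 5.3 Cancellation of unbiased errors

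Now let training be random, with $G_0$ fixed and $(G_t,Y_t)$ adapted to a filtration $(\mathcal F_t)$. The symbol $\mathbb E$ refers to this randomness.

**Theorem 3.** *Let $\alpha_t=1/(t+K+1)$ with $K\ge1$. Suppose that $\mathbb E[e_t\mid\mathcal F_t]=0$ and $\mathbb E\|e_t\|^2\le\sigma^2$, where $\sigma>0$. Almost surely, $G_t$ converges in $H$ and $G_\infty\#P_z=P_x$. Moreover,*

$$\mathbb E\,\mathcal E(G_\infty)\le\frac{\sigma^2}{K}\left(3+4\log\Big(1+\frac{18K\|G_0\|}{\sigma}\Big)\right),$$

*and $\mathbb E\|G_\infty-T\circ G_0\|^2\to0$ as $K\to\infty$ with $\sigma$ fixed. If $\kappa>0$, then*

$$\mathbb E\|G_\infty-T\circ G_0\|^2\le\frac{25\sigma^2}{\kappa K}.$$

A single discriminator may miss its optimal map by $\sigma$. The generator can nevertheless be made arbitrarily accurate by lowering the initial learning rate.

## 6 Worst-Case Examples

Our lower bounds hold within the error model of [10]. In each example:

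- $\mu_0$ and $P_x$ have smooth compactly supported densities, and $T$ is linear;
- every $\mu_t$ is absolutely continuous, and the updates are functional;
- the error bound holds uniformly, that is, for $\|\nabla\phi_t-\nabla\tilde\phi_t\|_\infty$ with $\tilde\phi_t$ a Kantorovich potential.

**Proposition 2.**

*(a) Fix $\kappa\ge0$, learning rates with $\sum\alpha_t=\infty$, and a finitely supported sequence $\epsilon_t\ge0$. Over planar examples satisfying (2) with errors at most $\epsilon_t$, the supremum of $\|G_\infty-T\circ G_0\|$ is at least $\sum\beta_t\epsilon_t$. If only $\epsilon_k$ is nonzero, it equals $2\beta_k\epsilon_k$.*

*(b) Let $\alpha_t=\alpha$, $L\in[2,\infty]$ and $\tau=\epsilon\log(\min(L,1/\alpha)/\epsilon)$. As $\alpha,\epsilon,\tau\to0$, there are planar examples with $L$-Lipschitz $T$, $1/2\le d_0\le2$ and errors at most $\epsilon$ such that*
$$\inf_n\|G_n-T\circ G_0\|\ge(1-o(1))\,\tau.$$

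*(c) In Theorem 3, let $\sigma\le1$ and $K\ge2$. If $\kappa K$ is a positive integer, there is a planar example satisfying (2) with*
$$\mathbb E\|G_\infty-T\circ G_0\|^2\ge\frac{\sigma^2}{128\kappa K}.$$
*In dimension $2\lfloor\log_2K\rfloor$ there is an example with $\|G_0\|\le1$ and*
$$\mathbb E\,\mathcal E(G_\infty)\ge\frac{\sigma^2\lfloor\log_2K\rfloor}{128K}.$$

Thus no coefficient in Theorem 1(b) can be lowered. Corollary 1 has the right leading constant, even against a stopping time chosen with knowledge of $T$. Both rates in Theorem 3 have the optimal order in $K$ among dimension-free bounds. The proof is in Appendix A.3.

## 7 Conclusion

W2GAN recovers the Monge map stably, even when that map is unstable as a function of the marginals. Bounded errors cost a logarithmic factor, which cannot be avoided. Summable errors give an exact transport map whose distance to the optimal one is linear in the errors. Unbiased errors average out.

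## A Appendix

### A.1 Remaining questions

- Theorems 1 and 3 apply to neural generators through Definition 1, but we do not show that neural training makes the errors small or unbiased. An analogue of Theorem 2 for nonlinear parametrizations remains open.
- We do not claim that the rate or the penalty schedule in Proposition 1 is optimal.
- Our proofs use the Hilbert structure of $H$ and do not cover $W_1$.

### A.2 Proofs of the upper bounds

We first record three standard facts.

**Lemma 1.**
*(i) If $T$ is $L$-Lipschitz, then (2) holds with $\kappa=1/L$.*
*(ii) If $Y^k\in S$ and $\mathcal E(Y^k)\to0$, then $Y^k\to Y_0$.*
*(iii) For the entropic penalty in Theorem 2, $\delta\to0$ as $\gamma\to0$.*

*Proof.* (i) Write $T=\nabla f$. The conjugate $f^*$ is $1/L$-strongly convex and $G_0\in\partial f^*(Y_0)$. So, pointwise,
$$f^*(Y)\ge f^*(Y_0)+G_0\cdot(Y-Y_0)+\tfrac1{2L}|Y-Y_0|^2.$$
The function $f^*(Y_0)=G_0\cdot Y_0-f(G_0)$ is integrable and has the same law as $f^*(Y)$. Integrating gives (2).

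(ii) The laws of $(G_0,Y^k)$ have fixed marginals, and every weak limit point is an optimal plan. They therefore converge to the law of $(G_0,Y_0)$. By uniform integrability, $\langle g\circ G_0,Y^k-Y_0\rangle\to0$ for bounded continuous $g$. Such $g$ are dense in $L^2(\mu_0)$, so this also holds for $g=T$. Finally, $\|Y^k-Y_0\|^2=2\langle Y_0,Y_0-Y^k\rangle$.

(iii) Resample $Y_0$ from $P_x$ within the cells of a finite partition of $\mathbb R^m$. This gives elements of $S$ with finite mutual information and arbitrarily close to $Y_0$. Using them as competitors shows that $\mathcal E(\tilde Y_0)+\mathcal P(\tilde Y_0)\to0$. Now apply (ii). ∎

The main step is to separate the initial generator from a running average of the steps. Set

$$X=G_0-\kappa Y_0,\qquad M_0=Y_0,\qquad M_{t+1}=(1-\beta_t)M_t+\beta_t(Y_t+e_t).$$

We have $c_{t+1}(1-\beta_t)=(1-\alpha_t)c_t$. Induction on (4) therefore gives

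$$G_t=\rho_tX+c_tM_t,\qquad G_t-G_t^*=c_t(M_t-Y_0),\qquad1-\beta_t=\frac{c_t/\rho_t}{c_{t+1}/\rho_{t+1}}.\tag{7}$$

For $Y\in S$, condition (2) says that

$$Q(Y):=\mathcal E(Y)-\kappa\|Y-Y_0\|^2=2\langle X,Y_0-Y\rangle\ge0.$$

Define

$$x_t=\|Y_t-M_t\|,\qquad q_t=\frac{\rho_t}{c_t}Q(Y_t),\qquad D_t=\sqrt{x_t^2+q_t},$$

with $q_0=0$, so that $D_0=0$.

**Lemma 2.** *For all $t\ge0$,*

$$D_{t+1}^2\le\|(1-\beta_t)(Y_t-M_t)-\beta_te_t\|^2+(1-\beta_t)q_t,\tag{8}$$

$$D_{t+1}\le D_t-\beta_tx_t+\beta_t\|e_t\|.\tag{9}$$

*Proof.* The norm is constant on $S$. So by (7), the function

$$Y\mapsto\|Y-M_{t+1}\|^2+\frac{\rho_{t+1}}{c_{t+1}}Q(Y)$$

equals a constant minus $2\langle G_{t+1},Y\rangle/c_{t+1}$ on $S$. It is therefore minimized at $Y_{t+1}$, where its value is $D_{t+1}^2$. Its value at $Y_t$ is the right side of (8), by (7) for $t\ge1$ and by $Q(Y_0)=0$ for $t=0$. This proves (8).

Dropping the index $t$, we have

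$$(1-\beta)^2x^2+(1-\beta)q=(1-\beta)(D^2-\beta x^2)=(D-\beta x)^2-\beta(D-x)^2.$$

Since $D\ge\beta x$, the triangle inequality in $H\times\mathbb R$ turns (8) into (9). ∎

**Proof of Theorem 1.** (a) Summing (9) gives

$$D_n+\sum_{t<n}\beta_tx_t\le B_n.\tag{10}$$

Also $\|M_{t+1}-M_t\|\le\beta_t(x_t+\|e_t\|)$. Hence

$$D_n+\sum_{t<n}\|M_{t+1}-M_t\|\le2B_n.\tag{11}$$

The first claim follows from (7), and the second from $\|Y_n-M_n\|\le D_n$.

(b) Here $\rho_t\to0$ and $c_t\to1$, so $B_\infty<\infty$ and $\sum\beta_t=\infty$. By (11), $M_t$ converges to a limit within $2B_\infty$ of $Y_0$. By (7), $G_t$ has the same limit. By (10), $\liminf x_t=0$, so the limit lies in the closed set $S$.

(c) By (a) we may assume $\epsilon>0$. Let $w_t=Y_t+e_t-M_t$ and $y_t=\|w_t\|$, so that $M_{t+1}-M_t=\beta_tw_t$. The squared norm in (8) is

$$\|Y_t-M_t-\beta_tw_t\|^2=x_t^2-\beta_t(2-\beta_t)y_t^2+2\beta_t\langle e_t,w_t\rangle.$$

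Therefore

$$D_{t+1}^2-D_t^2+2\epsilon\beta_ty_t\le\beta_t\big(4\epsilon y_t-(2-\beta_t)y_t^2\big)\le\frac{4\epsilon^2\beta_t}{2-\beta_t}.$$

Sum over $t<n$ and divide by $2\epsilon$. The claim follows from $\|M_n-Y_0\|\le\sum_{t<n}\beta_ty_t$ and (7). ∎

**Proof of Corollary 1.** We have $\|G_n^*-Y_0\|=\rho_nd_0\le\epsilon$ and $\rho_{n-1}>\epsilon/d_0$. Also $c_n\le1$ when $\kappa\le1$. The inequality $\frac{2\beta}{2-\beta}\le-\log(1-\beta)$ and (7) give, whenever $c_k>0$,

$$\sum_{k\le t<n}\frac{2\beta_t}{2-\beta_t}\le\log\frac{c_n\rho_k}{\rho_nc_k}.\tag{12}$$

With $\kappa=0$ and $k=1$, the sum in Theorem 1(c) is at most $2+\log\frac1{\alpha\rho_{n-1}}$. With $\kappa=1/L>0$ and $k=0$, it is at most $\log\frac L{\rho_n}\le\log\frac{2L}{\rho_{n-1}}$. Take the better of the two bounds. ∎

**Proof of Theorem 2.** Take $\kappa=0$, so that $c_t=1-\rho_t$. Let $V_t=\Pi(\tilde Y_t+b_t)$. In this proof, define $M_1=V_0$ and $M_{t+1}=(1-\beta_t)M_t+\beta_tV_t$. For $t\ge1$ we have $M_t\in\mathcal G$ and $G_t=\rho_tG_0+c_tM_t$. Set

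$$\tilde Q(Y)=\|Y-G_0\|^2+\mathcal P(Y)-\|\tilde Y_0-G_0\|^2-\mathcal P(\tilde Y_0)\ge0,$$

$$F_t(Y)=\|Y-M_t\|^2+\mathcal P(Y)+\frac{\rho_t}{c_t}\tilde Q(Y).$$

Since $\rho_t+c_t=1$, the function $c_tF_t(Y)$ differs from $\|Y-G_t\|^2+\mathcal P(Y)$ by a constant. So $\tilde Y_t$ minimizes $F_t$ on $S$. Write $\tilde D_t^2$ for the minimum.

Let $w_t=V_t-M_t$ and $y_t=\|w_t\|$. Because $w_t\in\mathcal G$, we have $\langle\tilde Y_t-M_t,w_t\rangle=y_t^2-\langle b_t,w_t\rangle$. The ratio $\rho_t/c_t$ decreases, so

$$\tilde D_{t+1}^2\le F_{t+1}(\tilde Y_t)\le\tilde D_t^2-\beta_t(2-\beta_t)y_t^2+2\epsilon\beta_ty_t.$$

Put $A=\sum_{1\le t<n}\beta_ty_t$. By Cauchy–Schwarz and (12),

$$A^2\le\sum_{1\le t<n}\frac{\beta_t}{2-\beta_t}\ \sum_{1\le t<n}\beta_t(2-\beta_t)y_t^2\le\frac{\ell_n}2\big(\tilde D_1^2+2\epsilon A\big).$$

Thus $\|M_n-V_0\|\le A\le\epsilon\ell_n+\tilde D_1\sqrt{\ell_n/2}$.

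Both $\Pi$ and $I-\Pi$ are contractions. So $\|V_0-Y_0\|$ and $\|V_0-\tilde Y_0\|$ are each at most $a+\epsilon+\|\tilde Y_0-Y_0\|$. Together with

$$\tilde D_1^2\le F_1(\tilde Y_0)=\|\tilde Y_0-V_0\|^2+\mathcal P(\tilde Y_0),$$

this shows that $\tilde D_1$ and $\|V_0-Y_0\|$ are at most $a+\epsilon+\delta$. Finally, $\|G_n-Y_0\|\le\rho_nd_0+\|M_n-Y_0\|$. ∎

**Proof of Proposition 1.** Constants $C$ depend only on $m,R,\Lambda$. Write $f=|x|^2/2-\phi_t$ and $g=|y|^2/2-\psi_t$, so that $\xi(x,y)=x\cdot y-f(x)-g(y)$.

*Step 1: $\mu_t$ is supported in $\{|x|\le R\}$ and has density at most $\Lambda\rho_t^{-m}$.* Assume this at time $t$. By (6), $f(x)\le s$ if and only if

$$\int(x\cdot y-s-g(y))_+\,dP_x(y)\le\frac1{2\lambda_t}.$$

The integral is jointly convex in $(x,s)$, and $|y|\le R$. Hence $f$ is convex and $R$-Lipschitz. The same holds for $g$.

The update map is $(1-\alpha)x+\alpha\nabla f(x)$. It preserves the ball, and by monotonicity of $\nabla f$ it multiplies distances by at least $1-\alpha$. This proves the claim at time $t+1$.

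*Step 2: the duality gap is small.* Let $\eta(y)=\sup_{|x|\le2R}\xi(x,y)$. For these $x$, the function $\xi(x,\cdot)$ is $3R$-Lipschitz. So (6) gives, for $0<r\le1$,

$$\eta(y)\le3Rr+\frac1{2\lambda_tP_x(B(y,r))}.$$

Partitioning the ball into cells of diameter less than $r$ shows that $\int P_x(B(y,r))^{-1}dP_x(y)\le Cr^{-m}$. With $r=\lambda_t^{-1/(m+1)}$ we get $\int\eta\,dP_x\le Cr$.

A Kantorovich pair pays no penalty in (3), so

$$\int\phi_t\,d\mu_t+\int\psi_t\,dP_x\ge\tfrac12W_2^2(\mu_t,P_x).$$

Equivalently, $\xi(G_t,Y_t)$ has nonnegative mean. Hence $\Delta=\eta(Y_t)-\xi(G_t,Y_t)$ has mean at most $Cr$.

*Step 3: the gradient error is small.* This is a coordinatewise version of the gap-to-map estimates in [16]. Let $u$ be a coordinate vector and $0<s\le R$. The inequality $\xi(G_t\pm su,Y_t)\le\eta(Y_t)$ reads

$$\pm s\,u\cdot Y_t\le\Delta+f(G_t\pm su)-f(G_t).$$

Convexity gives $\mp s\,u\cdot\nabla f(G_t)\le f(G_t\mp su)-f(G_t)$. Since $e_t=\nabla f(G_t)-Y_t$, adding the two yields

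$$s\,|u\cdot e_t|\le\Delta+f(G_t+su)+f(G_t-su)-2f(G_t).$$

This second difference of $f$ is nonnegative and has integral at most $2Rs^2$ on each line parallel to $u$. By Steps 1 and 2, the mean of $|e_t|$ is at most $C(r/s+\rho_t^{-m}s)$. Take $s=R(r\rho_t^m)^{1/2}$ and use $|e_t|\le2R$. Then

$$\|e_t\|\le Cr^{1/4}\rho_t^{-m/4}=C\lambda^{-1/(4m+4)}\rho_t^{1/4}.$$

By (5) and $\rho_t^{1/4}\le(1-\alpha/4)^t$, we have $\sum\beta_t\rho_t^{1/4}\le5+\log(4/\alpha)$. Apply Theorem 1(b) with $\kappa=0$. ∎

**Proof of Theorem 3.** Put $N=\kappa K$. Then

$$\rho_t=\frac K{t+K},\qquad c_t=\frac{t+N}{t+K},\qquad\beta_t=\frac1{t+N+1}.$$

The cross term in (8) has mean zero, so $\mathbb ED_{t+1}^2\le(1-\beta_t)\mathbb ED_t^2+\beta_t^2\sigma^2$. Multiplying by $t+N+1$ and summing gives

$$(n+N)\,\mathbb ED_n^2\le\sigma^2\sum_{t<n}\beta_t.\tag{13}$$

Write $\|Z\|_*=(\mathbb E\|Z\|^2)^{1/2}$. We will use the decomposition

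$$M_k-M_n=\sum_{n\le t<k}\beta_t(Y_t-M_t)+\sum_{n\le t<k}\beta_te_t.\tag{14}$$

Suppose $n+N>0$. The second sum is a martingale in $k$, with $\|\cdot\|_*$-norm at most $\sigma(n+N)^{-1/2}$. For the first sum, the inequality $s^{-1/4}/(s+1)\le4(s^{-1/4}-(s+1)^{-1/4})$ gives

$$\sum_{t\ge n}\beta_t(t+N)^{-1/4}\le4(n+N)^{-1/4}.\tag{15}$$

*Convergence.* Take $\kappa=0$. For $t\ge1$, (13) gives

$$\mathbb ED_t^2\le\sigma^2\frac{1+\log t}t\le2\sigma^2t^{-1/2}.$$

By (15), the first sum in (14) converges absolutely, both almost surely and in $\|\cdot\|_*$. The second is an $L^2$-bounded martingale in a Hilbert space, so it converges in both senses [8]. Hence $M_t$ and $G_t$ converge to a common limit $G_\infty$, and

$$\|G_\infty-Y_n\|_*\le(\sqrt2+4\sqrt2+1)\,\sigma n^{-1/4}\le9\sigma n^{-1/4}.$$

Since $S$ is closed, $G_\infty\in S$ almost surely.

*Cost.* We have $\frac Kn\mathcal E(Y_n)=q_n\le D_n^2$, and $\mathcal E$ is $2\|G_0\|$-Lipschitz on $S$. So for every $n\ge1$,

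$$\mathbb E\,\mathcal E(G_\infty)\le\frac{\sigma^2(1+\log n)}K+18\sigma\|G_0\|n^{-1/4}.$$

Choosing $n=\lceil(1+18K\|G_0\|/\sigma)^4\rceil$ gives the stated bound. As $K\to\infty$, Lemma 1(ii) shows that $G_\infty\to Y_0$ in probability. Since $S$ is bounded, the convergence also holds in mean square.

*The case $\kappa>0$.* Now $\sum_{t<n}\beta_t\le\log(1+n/N)\le(1+n/N)^{1/2}$. So (13) gives

$$\|Y_t-M_t\|_*\le\sigma N^{-1/4}(t+N)^{-1/4}.$$

Using (14) and (15) with $n=0$, we obtain $\|G_\infty-Y_0\|_*\le5\sigma N^{-1/2}$. ∎

### A.3 Proof of the lower bounds

The examples rotate a regular polygon. A rotation is not a gradient field, so we concentrate the measures near the vertices, where any prescribed displacement of the vertices is a gradient.

Identify $\mathbb R^{2J}$ with $\mathbb C^J$. Products are coordinatewise, and a dot denotes the real inner product. Let $\Gamma$ be the group of $p$-th roots of unity, with $p\ge3$. Let $w$ be uniform on $(R\Gamma)^J$. Let $u$ be independent of $w$, centered, with a smooth density supported in the unit ball. Take $z=w+ru$ with $r>0$ small, and let $P_z=P_x$ be its law. For small $r$, the point $z$ determines $(w,u)$.

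**Lemma 3.** *Let $g,v\in\mathbb C^J$ and $c\in(0,\infty)^J$. Suppose each $g_j$ has a unique nearest point $\zeta_j$ in $\Gamma$. Put $G=gw+rcu$. For all sufficiently small $r$:*

*(i) the point of $S$ nearest to $G$ is $Y=\zeta w+ru$;*

*(ii) there is a smooth compactly supported $h$ with $\nabla h\circ G=vw$ and $\|\nabla h\|_\infty\le R|v|$.*

*Proof.* (i) Clearly $Y\in S$. On the support of $P_x$, define

$$\Psi(\zeta w'+ru')=r\,(gw')\cdot u'+\tfrac{r^2}2(cu')\cdot u'.$$

Fix $x=gw+rcu$. At $y=\zeta w'+ru'$,

$$x\cdot y-\Psi(y)=(gw)\cdot(\zeta w')+O(r)$$

uniformly. The leading term is maximal only at $w'=w$. For $w'=w$, the expression is a constant plus $r^2\big((cu)\cdot u'-\frac12(cu')\cdot u'\big)$, which is maximal only at $u'=u$.

So for small $r$, $Y$ is the unique pointwise maximizer of $G\cdot y-\Psi(y)$. The integral of $\Psi(Y')$ is the same for all $Y'\in S$. Hence $Y$ is the unique maximizer of $\langle G,\cdot\rangle$ on $S$.

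(ii) Each $g_j$ is nonzero, so the centers $gw$ are distinct. Let $s_0$ be a third of their least distance. Since $\log10>1$, there is a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,s_0/10]$ and to $0$ on $[s_0,\infty)$, with $-1\le s\chi'(s)\le0$. Set

$$h(x)=\sum_w\chi(|x-gw|)\,(vw)\cdot(x-gw).$$

The summands have disjoint supports. The gradient of each is $vw$ multiplied by a symmetric matrix with eigenvalues $\chi$ and $\chi+s\chi'$, both in $[-1,1]$. For small $r$, this matrix is the identity on the ball of radius $r\max_jc_j$ around $gw$. ∎

**Proof of Proposition 2.** Let $G_0(z)=(\kappa_jz_j)_j$ with $\kappa_j>0$. Then $T$ is linear, $Y_0=z$, and (2) holds with $\kappa=\min_j\kappa_j$.

Use the discriminators $\phi_t=\tilde\phi_t-h_t$, where $h_t$ comes from Lemma 3 for a chosen $v_t$. Then $e_t=v_tw$. By induction,

$$G_t=g_tw+rc_tu,\qquad Y_t=\zeta_tw+ru,\qquad g_{t+1}=(1-\alpha_t)g_t+\alpha_t(\zeta_t+v_t),\tag{16}$$

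as long as the nearest roots $\zeta_t$ are unique. Here the $j$-th coordinate of $c_t$ is computed with $\kappa_j$. Every $\mu_t$ is absolutely continuous.

In each example below, $v_t=0$ from some time $n$ on, and there are finitely many possible histories. One small $r\le1$ therefore works up to time $n$. Theorem 1, restarted at time $n$ with zero errors, gives $Y_t=Y_n$ afterwards and $G_\infty=Y_n$.

For $J=1$, (16) shows that

$$g_t=c_t\zeta_t\quad\Longrightarrow\quad g_{t+1}=c_{t+1}(\zeta_t+\beta_tv_t).\tag{17}$$

*(a)* Take $J=1$. Each $\beta_t$ is continuous in $\kappa\ge0$, so it suffices to treat $\kappa>0$.

Choose angles $0\le\theta_t\le\beta_t\epsilon_t/R$ that are rational multiples of $\pi$. Choose $p$ so that every $e^{i\theta_t}$ lies in $\Gamma$. Put $v_t=(e^{i\theta_t}-1)\zeta_t/\beta_t$, so that $R|v_t|\le\epsilon_t$. By (17), $g_t=c_t\zeta_t$ and $\zeta_{t+1}=e^{i\theta_t}\zeta_t$ for all $t$. Hence

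$$\|G_\infty-Y_0\|=R\,\big|e^{i\sum\theta_t}-1\big|.$$

Let the angles approach their upper bounds, and then let $R\to\infty$. The right side tends to $\sum\beta_t\epsilon_t$.

For a single error, let $\omega=e^{2\pi i/p}$, $s\in(1/2,1)$ and $v_k=s(\omega-1)/\beta_k$. Choose $R$ so that $R|v_k|=\epsilon_k$. By (17), $g_{k+1}=c_{k+1}(1+s(\omega-1))$, whose unique nearest root is $\omega$. Thus

$$\|G_\infty-Y_0\|=R|\omega-1|=\beta_k\epsilon_k/s.$$

Let $s\downarrow1/2$. The matching upper bound is Theorem 1(b).

*(b)* Take $J=R=1$ and $\kappa=\max(1/L,\alpha)\le1/2$. Then $d_0=(1-\kappa)\|z\|\in[1/2,2]$ and $\tau=\epsilon\log\frac1{\kappa\epsilon}$.

Let $n$ be the first time at which $1-c_n\le\tau$. For small $\tau$ we have $\rho_n\le2\tau$ and $c_n\ge1/2$. Using (7), the inequality $-\log(1-\beta)\le\beta/(1-\beta)$, and $\alpha\le c_0$, we get

$$\log\frac1{4\kappa\tau}\le\log\frac{c_n}{\kappa\rho_n}\le\sum_{t<n}\frac{\alpha}{(1-\alpha)c_t}\le\frac{1+\sum_{t<n}\beta_t}{1-\alpha}.$$

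With $\ell=\log\frac1{\kappa\epsilon}\to\infty$, the left side equals $\ell-\log(4\ell)$. So $\epsilon\sum_{t<n}\beta_t\ge(1-o(1))\tau$.

Use the rotations from (a) during the first $n$ steps, with total angle $\Theta=(1-o(1))\tau$. Because $u$ is centered and independent of $w$,

$$\|G_t-Y_0\|\ge|c_t\zeta_t-1|.$$

For $t<n$ this is at least $1-c_t>\tau$. For $t\ge n$ it is at least $\sin\Theta$.

*(c)* Take $R=1$. Consider one coordinate for which $N=\kappa_jK$ is a positive integer, and omit the index $j$. With $a_t=(t+K)g_t$, recursion (16) becomes

$$a_0=N,\qquad a_{t+1}=a_t+\zeta_t+v_t.$$

For $N\le t<2N$, let $v_t=\pm is_t\zeta_t$ with independent fair signs. Otherwise let $v_t=0$. Choose $s_t\in[\sigma/2,\sigma]$ so that

$$\theta_t=\arctan\frac{s_t}{|a_t|+1}$$

is a rational multiple of $\pi$. Then choose $p$ so that every $e^{i\theta_t}$ lies in $\Gamma$. These choices are consistent: inductively, $a_t=|a_t|\zeta_t$, and $|a_t|$ depends neither on the signs nor on $p$. During the noisy steps, $\zeta_{t+1}=e^{\pm i\theta_t}\zeta_t$.

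We have $|a_N|=2N$ and $|a_{t+1}|\le|a_t|+2$. So $\sin\theta_t=s_t/|a_{t+1}|\ge\sigma/(8N)$ for $N\le t<2N$. Since $\cos\theta\le e^{-\sin^2\theta/2}$,

$$\mathbb E|\zeta_\infty-1|^2=2\Big(1-\prod_{N\le t<2N}\cos\theta_t\Big)\ge2\big(1-e^{-\sigma^2/(128N)}\big)\ge\frac{\sigma^2}{128N}.$$

With $J=1$, this is the first claim.

For the second, take $J=\lfloor\log_2K\rfloor$ and $\kappa_j=2^j/K$ for $0\le j<J$, with a common $p$. The noisy intervals $[2^j,2^{j+1})$ are disjoint, so the errors are unbiased and of size at most $\sigma$. Also $\|G_0\|^2\le2\sum_j\kappa_j^2\le1$. Finally,

$$\mathbb E\,\mathcal E(G_\infty)=\sum_j\kappa_j\,\mathbb E|\zeta_{\infty,j}-1|^2\ge\frac{J\sigma^2}{128K}.\qquad∎$$
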